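# Unordered samples of mixing observations in total variation: the Gaussian limit and the critical exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare, in total variation, the unordered samples of two stationary sequences with a common marginal. Both sequences are absolutely regular and aperiodic, with an absolutely continuous joint law of past and future. Suppose that their three-point conditional densities mix in $L_{3/2}$, and that their covariance densities satisfy an integrability and a nondegeneracy condition. Then the distance between the samples converges to the distance between the Gaussian noises that are the limits of the two empirical processes. The samples may both be asymptotically singular to an independent one.

The exponent $3/2$ cannot be lowered. Under an analogous condition in $L_{1+1/k}$, the cumulants of orders at most $k$ determine the sample asymptotically, provided one of the two samples contains a positive proportion of independent points. This exponent is sharp for every $k\ge2$.

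## 1. Unordered samples and their cumulant densities.

### *1.1. Introduction and statement of the main results.*

Let $X=\{X_i;\ i\in\mathbb Z\}$ be a stationary sequence with values in a Polish space $\mathfrak X$ and marginal law $P$. Denote by $Q_n$ the law of $(X_1,\dots,X_n)$ after a uniform random permutation. We call $Q_n$ the law of the *unordered sample*. It determines the distribution of every symmetric statistic. We write $\|\cdot\|$ for the total variation norm, so that singular laws are at distance 2, and $\|\cdot\|_p$ for the norm of $L_p(P^d)$. Primes refer to a second sequence $X'$ with the same marginal.

Borisov and Bystrov [3] showed that canonical von Mises statistics of a sufficiently fast $\psi$-mixing sequence converge to multiple integrals with respect to a nonorthogonal Gaussian noise $Y$. These limits depend on the sequence only through the covariance measure of $Y$. We ask whether this is a property of fixed kernels or of the whole sample: can some symmetric statistic reveal more about the dependence than $Y$ does?

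The closest earlier results fall into three groups.

**I.** *Weak limits of canonical statistics of independent observations*: von Mises [12], Filippova [9], Dynkin and Mandelbaum [8].

**II.** *Weak limits for a fixed kernel and dependent observations*: Borisov and Bystrov [3], Borisov and Volodko [4], Leucht [11], Denker and Gordin [7].

**III.** *Comparison of an unordered sample with an independent one*: de Bernardini, Gallesco and Popov [6] bound $\|Q_n-P^n\|$, uniformly in $n$, for Markov chains with a Hölder transition density uniformly near 1. Han and Niles-Weed [10] prove contiguity for shuffled independent, nonidentically distributed observations.

Here we find the exact limit of the distance between two dependent samples. Neither has to be Markov or comparable with an independent sample.

Put $\mathcal F_j:=\sigma(X_i;\ i\le j)$ and $\mathcal O_n:=\sigma(X_i;\ i\notin[1,n])$. Let $\beta(u)$ be half the distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge u}$ and the product of their laws.

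**Main Assumption.** We call $X$ *regular* if the following hold.

(R1) $\beta(u)\to0$, and the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge1}$ is absolutely continuous with respect to the product of their laws.

(R2) (*Aperiodicity.*) Let $\chi$ be a measurable map of $\mathfrak X$ into a countable abelian group. If $\chi(X_1)+\dots+\chi(X_n)$ is a.s. $\mathcal O_n$-measurable for every $n$, then $\chi$ is constant $P$-a.s.

By repeated use of (R1), the conditional law of $(X_1,\dots,X_n)$ given $\mathcal O_n$ is a.s. absolutely continuous with respect to $P^n$. Condition (R2) holds, for instance, if for $n=1$ this law is equivalent to $P$ with positive probability.

For a finite set $J$ of positive integers, let $p_J$ be the density of $(X_j)_{j\in J}$ with respect to $P^{|J|}$. Let $p^0_J$ be its conditional density given $\mathcal F_0$. Put

$$\tau_{k,p}(u):=\sup\mathbf E\,\|p^0_{J\cup J'}-p^0_J\otimes p_{J'}\|_p ,$$

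where the supremum is over $|J|+|J'|\le k+1$ with $\min J'\ge u+\max(J\cup\{0\})$. The set $J$ may be empty. For $k\ge2$ we use the condition

$$M(k,p):\qquad \sum_{u\ge1}u^{k-1}\tau_{k,p}(u)<\infty .$$

It implies that the series

$$b(x,y):=\sum_{j\ge2}\big(p_{\{1,j\}}(x,y)+p_{\{1,j\}}(y,x)-2\big)$$

converges in $L_p$. This is the covariance density of [3]. Let $B$ be the integral operator with kernel $b$ on the space $L_2^0$ of centered functions in $L_2(P)$. We impose two conditions on it.

(C1) For every $\varepsilon>0$ there is a symmetric function $a\ge0$ such that $b-a\in L_2$ and $\int a(x,y)P(dy)\le\varepsilon$ for all $x$.

(C2) The operator $I+B$ is injective on $L_2^0$.

By Schur's test, (C1) makes $B$ compact. For bounded centered $g$, the limiting variance of $n^{-1/2}\sum_{i\le n}g(X_i)$ is $\langle(I+B)g,g\rangle$. Hence (C1) and (C2) give $I+B\ge cI$ for some $c>0$.

Let $\gamma$ be the law of the centered Gaussian noise $\{Y(g);\ g\in L_2^0\}$ with covariance operator $I+B$. If $P$ is uniform on $[0,1]$, then $t\mapsto Y(1_{[0,t]}-t)$ is the integrating process of [3].

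**Theorem 1.** *Let $X$ and $X'$ be regular sequences with the same marginal, both satisfying $M(2,3/2)$, (C1) and (C2). Then, for every $\lambda\ge0$,*

$$\lim_{n\to\infty}\|Q_n-\lambda Q_n'\|=\|\gamma-\lambda\gamma'\|. \tag{1}$$

*In particular:*

(a) *$\|Q_n-Q'_n\|\to0$ if and only if $b=b'$;*

(b) *if $b-b'\in L_2$, then $Q_n$ and $Q_n'$ are mutually contiguous;*

(c) *if $b-b'\notin L_2$, then $\|Q_n-Q'_n\|\to2$.*

Below the exponent $3/2$, higher cumulants matter. Call a function of several variables *canonical* if its $P$-integral in each variable vanishes. Under $M(k,1+1/k)$, Lemma 2 provides symmetric canonical functions $b_2=b,b_3,\dots,b_k$ in $L_{1+1/k}$ such that, for bounded centered $g$,

$$\lim_{n\to\infty}\frac1n\,\frac{\partial^d}{\partial t^d}\Big|_{t=0}\log\mathbf E\prod_{i=1}^n\big(1+tg(X_i)\big)=\int b_d\,g^{\otimes d}\,dP^d . \tag{2}$$

We call them the *cumulant densities* of $X$.

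We say that $X$ *has an independent part* if the following holds for some $\eta>0$. Up to $o(1)$ in total variation, $Q_n$ is obtained by shuffling $\lfloor\eta n\rfloor$ independent $P$-distributed points together with an independent, absolutely continuous random vector.

**Theorem 2.** *Let $k\ge2$, and let $X$ and $X'$ be regular sequences with the same marginal, both satisfying $M(k,1+1/k)$. Suppose that $X'$ has an independent part. If*

$$b_2=b_2',\qquad b_d-b_d'\in L_{d/(d-1)}\quad(3\le d\le k), \tag{3}$$

*then $\|Q_n-Q_n'\|\to0$.*

**Theorem 3.** *For every $d\ge3$ there is a finitely dependent regular sequence with an independent part and the following properties. Any $d-1$ of its terms are independent. It satisfies $M(k,p)$ for all $k$ and all $1\le p<d/(d-1)$. Nevertheless $\|Q_n-P^n\|\to2$.*

Compare this sequence with an independent one. For $d=3$ both have $b=0$, so the exponent $3/2$ in Theorem 1 cannot be lowered. The choice $d=k+1$ shows the same for the exponent $1+1/k$ in Theorem 2.

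**Typical Examples.**

(i) For a $\psi$-mixing sequence, $\tau_{k,p}(u)\le(1+\psi(1))^k\psi(u)$. So $\sum_{u\ge1}u\psi(u)<\infty$ implies (R1), $M(2,3/2)$ and (C1). This is less than [3] requires for statistics of order two.

(ii) Suppose that $\sup_{|J|\le k+1}\mathbf E\|p_J^0\|_p<\infty$ for some $p>1+1/k$. Interpolation between $L_1$ and $L_p$ gives
$$\tau_{k,1+1/k}(u)\le C\beta(u)^{1-p/((p-1)(k+1))}.$$
So a sufficiently fast polynomial decay of $\beta$ yields $M(k,1+1/k)$.

(iii) Consider a Markov chain whose transition density with respect to $P$ is bounded below by a positive constant and has rows bounded in $L_p$. It is regular and satisfies $M(k,p)$ for all $k$. It regenerates from $P$ at independent Bernoulli times. The $X_i$ for which both $i$ and $i+1$ are regeneration times form an independent part.

(iv) Let $X$ be the stationary random walk on $\mathbb R/\mathbb Z$ with an a.e. positive step density $h\in L_{3/2}$. Then $h*h\in L_3$, and $\|h^{*j}-1\|_2$ decreases geometrically for $j\ge2$. Thus $X$ is regular, $M(2,3/2)$ holds, and $b$ differs from $h(x-y)+h(y-x)$ by an element of $L_2$. Truncating $h$ gives (C1). The eigenvalues of $I+B$ are $(1-|\hat h(m)|^2)/|1-\hat h(m)|^2>0$, $m\ne0$, which gives (C2).

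By Theorem 1, the unordered samples of two such walks are contiguous exactly when the even part of $h-h'$ lies in $L_2$. If $h\notin L_2$, the sample is asymptotically singular to an independent one.

**Remark 1.** Part (a) of Theorem 1 is an invariance principle for all symmetric statistics at once. It covers von Mises statistics whose kernels and orders vary with $n$, as well as spacings, extremes and matching costs.

**Remark 2.** Unlike the theorem of [3], Theorem 1 excludes periodic and degenerate sequences. Condition (R2) cannot be omitted. Let $X_i=\zeta_{i-1}+\zeta_i \pmod 2$, where the $\zeta_i$ are independent Bernoulli variables with mean $1/3$. The number of ones is odd with probability $4/9$. For the two-state Markov chain with the same $P$ and $b$, this probability tends to $1/2$.

Condition (C1) holds if $b\in L_2$. It also holds if $b_-\in L_2$ and the functions $b(x,\cdot)$ are uniformly integrable. We do not claim that it is necessary.

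**Remark 3.** The proofs have two stages. In Section 1 we compare samples to which a positive proportion of independent points has been added. The tools are Lindeberg's replacement method and an expansion in the centered moments of Statulevičius [14], similar to that of Tikhomirov [16].

In Section 2 we remove the added points. Extracting an independent summand is a known way to prove local limit theorems [5, 13]. Here a finite independent part is found first, by an argument akin to the theory of essential values [15]. It is then enlarged by a recursion that requires no rate in (R1).

### *1.2. The algebra of unordered samples.*

Let $\mathcal M_n$ be the space of finite symmetric signed measures on $\mathfrak X^n$, with $\mathcal M_0=\mathbb R$. The product $\mu\nu$ is the symmetrization of $\mu\otimes\nu$. It is commutative and associative, and $\|\mu\nu\|\le\|\mu\|\|\nu\|$. For probability laws it describes the union of two independent samples. With $\delta_J:=\prod_{i\in J}\delta_{X_i}$ we have $Q_n=\mathbf E\delta_{[1,n]}$.

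For bounded centered $g$ put $\hat\mu(g):=\int\prod_i(1+g(x_i))\,d\mu$. This transform is multiplicative, and $\hat P=1$. It determines $\mu\in\mathcal M_n$, by homogeneity and polarization. In the rest of Section 1 we may therefore identify $\mu$ with $\mu P$. This gives an algebra $\mathcal M$ with unit $1=P$. For $\mu\in\mathcal M_n$ and $N\ge n$ set

$$|\mu|_N:=\|\mu P^{N-n}\|.$$

This quantity is nonincreasing in $N$, and $|\mu\nu|_{N+N'}\le|\mu|_N|\nu|_{N'}$.

A *kernel of degree $d$* is a symmetric canonical function $f$ on $\mathfrak X^d$, identified with the measure $f\,dP^d$. When kernels are multiplied in $\mathcal M$, their degrees add and their $L_p$-norms are submultiplicative. By Hoeffding's decomposition, a law with density in $L_p(P^n)$ equals 1 plus a sum of $L_p$-kernels of degrees $1,\dots,n$. Let $\Pi$ denote centering in each of $d$ variables. Its norm is at most $2^d$ in $L_p$ and at most 1 in $L_2$.

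**Lemma 1.** *Let $f\in L_p$ be a kernel of degree $d\ge1$, where $1<p\le2$. Then*

$$|f|_N\le C_d\|f\|_pN^{-d(1-1/p)}.$$

*If $p<2$, then also $|f|_N=o(N^{-d(1-1/p)})$. Moreover, $|\mu-1|_N\to0$ for every absolutely continuous law $\mu$.*

*Proof.* The density of $fP^{N-d}$ is the average of $f(x_S)$ over the $d$-subsets $S$ of $\{1,\dots,N\}$. For $f\in L_2$ these terms are orthogonal, so

$$|f|_N\le\binom Nd^{-1/2}\|f\|_2. \tag{4}$$

If $\|f\|_p=1$, write $f=\Pi(f1_{|f|\le L})+\Pi(f1_{|f|>L})$. This gives
$$|f|_N\le CN^{-d/2}L^{1-p/2}+2^dL^{1-p}.$$
Take $L=N^{d/p}$. The other two assertions follow from (4) by approximating with bounded kernels and bounded densities. □

### *1.3. Comparison after adding independent points.*

Fix $k\ge2$ and put $q:=1+1/k$. By Lemma 1, an $L_q$-kernel of fixed degree greater than $k$ satisfies

$$|f|_s\le C\|f\|_q/s,\qquad |f|_s=o(1/s). \tag{5}$$

This is the source of the critical exponents.

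Let $\mathcal T$ be the space of sums $f=\sum_{d\le k}f^{(d)}$ of $L_q$-kernels of degrees $0,\dots,k$, with norm $\|f\|_q:=\sum_d\|f^{(d)}\|_q$. It becomes a Banach algebra if terms of degree above $k$ are deleted from products. If $\Lambda\in\mathcal T$ has constant term 1, the binomial formula gives, in $\mathcal T$,

$$\|(\Lambda^{-u})^{(j)}\|_q\le C(1+u)^j,\qquad u\ge0. \tag{6}$$

In this subsection $\theta>0$ is arbitrary and $s=\lceil\theta n\rceil$.

**Lemma 2.** *Under $M(k,q)$, there are kernels $b_2=b,b_3,\dots,b_k\in L_q$ satisfying (2). Put $\Lambda:=\exp\sum_{d=2}^kb_d/d!$, computed in $\mathcal T$, and $e_i:=Q_i-\Lambda Q_{i-1}$, computed in $\mathcal M$. Then*

$$\sum_{i=1}^n|e_i|_{i+s}\to0. \tag{7}$$

*Proof.* Put $\xi_j:=\delta_{X_j}-1$ and $W_j:=\delta_{[1,j]}$. For $j_1>j_2>\cdots$ define

$$Z(j_1):=\xi_{j_1},\qquad Z(j_1,\dots,j_{d+1}):=\big(Z(j_1,\dots,j_d)-\mathbf EZ(j_1,\dots,j_d)\big)\,\xi_{j_{d+1}} .$$

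Let $\mathbf j=(j_1,\dots,j_d)$ with $2\le d\le k+1$, and let $v$ be the largest gap $j_i-j_{i+1}$. We claim that

$$\mathbf E\,\big\|\mathbf E(Z(\mathbf j)\mid\mathcal F_{j_d-1})\big\|_q\le C\tau_{k,q}(v). \tag{8}$$

By stationarity, take $j_d=1$. The conditional expectation is then obtained by centering and symmetrizing
$$\sum(-1)^{r-1}p^0_{J_1}\otimes p_{J_2}\otimes\dots\otimes p_{J_r},$$
where the sum is over the divisions of the indices into consecutive groups $J_1<\dots<J_r$. Pair the divisions that differ only by a cut at the largest gap. In each pair, one factor is a difference from the definition of $\tau_{k,q}(v)$, or the expectation of such a difference. At most one factor is random. Removing indices one at a time gives
$$\|p_J\|_q\le\mathbf E\|p_J^0\|_q\le1+|J|\tau_{k,q}(1),$$
which bounds the other factors. This proves (8).

Since $W_j=1+\sum_{1\le i\le j}\xi_iW_{i-1}$, we have

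$$\mathbf E[Z(\mathbf j)W_{j_d-1}]=\mathbf EZ(\mathbf j)\,Q_{j_d-1}+\sum_{1\le j<j_d}\mathbf E[Z(\mathbf j,j)W_{j-1}].$$

Start from $Q_i-Q_{i-1}=\mathbf E[\xi_iW_{i-1}]$ and apply this identity $k$ times. We obtain

$$Q_i=\sum_{u=1}^iA_uQ_{i-u}+R_i,\qquad i\ge1. \tag{9}$$

Here $A_1=1$. For $u\ge2$, $A_u$ is the sum of $\mathbf EZ(\mathbf j)$ over $2\le d\le k$ and $u=j_1>\dots>j_d=1$. The remainder $R_i$ is the sum of $\mathbf E[Z(\mathbf j)W_{j_{k+1}-1}]$ over $i=j_1>\dots>j_{k+1}\ge1$.

There are $O(v^{d-2})$ vectors of $d-1$ gaps with maximum $v$. So (8) and $M(k,q)$ give

$$\sum_uu^{k-d+1}\|A_u^{(d)}\|_q<\infty,\qquad 2\le d\le k. \tag{10}$$

In each term of $R_i$, condition on $\mathcal F_{j_{k+1}-1}$. The law of the resulting random kernel depends only on the gaps. Hence (5), (8) and dominated convergence yield

$$\sup_i|R_i|_{i+s}=o(1/s). \tag{11}$$

We now solve the renewal equation (9). In $\mathcal T$, the equation
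$$\Lambda=1+\sum_{u\ge2}A_u\Lambda^{1-u}$$
determines $\Lambda$ degree by degree, because these $A_u$ have no terms of degree below 2. The series converges by (6) and (10). We have $\Lambda^{(0)}=1$, $\Lambda^{(1)}=0$ and $\Lambda^{(2)}=b/2$. With $A(z):=\sum A_uz^u$, the equation gives a factorization of formal power series over $\mathcal T$:

$$1-A(z)=(1-\Lambda z)(1+V(z)),\qquad V(z):=\sum_{v\ge1}z^v\sum_{u>v}A_u\Lambda^{v-u}.$$

On such series, the norm $\sum_v\sum_d(1+v)^{k-d}\|V_v^{(d)}\|_q$ is submultiplicative. It is finite for $V$ by (6) and (10). Since $V$ is nilpotent, it is also finite for $H:=(1+V)^{-1}$. Note that $H_0=1$, and that $H_v$ has no terms of degree below 2 when $v\ge1$.

Multiplying now in $\mathcal M$, without deleting terms, we get
$$H(z)(1-A(z))=1-\Lambda z+F(z).$$
The coefficients $F_v$ consist of kernels of degrees $k+1,\dots,2k$, and $\sum_v\|F_v\|_q<\infty$. By (9), for $i\ge1$,

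$$Q_i-\Lambda Q_{i-1}=H_i+\sum_{v<i}H_vR_{i-v}-\sum_{v\le i}F_vQ_{i-v}. \tag{12}$$

Lemma 1 gives $\sum_{i\ge1}|H_i|_s\to0$. The last two terms are $o(1/s)$ in the norm $|\cdot|_{i+s}$, uniformly in $i$, by (11), (5) and dominated convergence. This proves (7) for the element $\Lambda$ just constructed.

Finally, apply the transform at $tg$ to (12). The last two terms are $O(t^{k+1})$. Modulo $t^{k+1}$, therefore,
$$\hat Q_n\hat\Lambda^{-n}=\sum_{i=0}^n\hat H_i\hat\Lambda^{-i}.$$
The right side has constant term 1. Its coefficients are bounded in $n$, by (6) and the bound on $H$. Taking logarithms proves (2) with $b_d=d!\,(\log\Lambda)^{(d)}$. □

A *block law* is a probability law $\kappa\in\mathcal M_l$ with marginal $P$ and density in $L_{3/2}$. Define $b_\kappa$ by the Hoeffding decomposition $\kappa=1+\frac l2b_\kappa+\cdots$. For bounded centered $g$,

$$\int\Big(\sum_{i\le l}g(x_i)\Big)^2d\kappa=l\Big(\|g\|_2^2+\int b_\kappa\,g^{\otimes2}\,dP^2\Big). \tag{13}$$

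**Lemma 3.** (a) *If $X$ and $X'$ satisfy $M(k,q)$ and (3), then $|Q_n-Q_n'|_{n+s}\to0$.*

(b) *If $X$ satisfies $M(2,3/2)$ and $\kappa\in\mathcal M_l$ is a block law, then*

$$\limsup_n\,|Q_n-\kappa^{\lfloor n/l\rfloor}|_{n+s}\le\|b-b_\kappa\|_2/\theta .$$

*Proof.* (a) Put $L:=\sum_d(b_d-b_d')/d!$. By (3) and Lemma 1, $|L|_s=o(1/s)$. In $\mathcal T$, the difference $\Lambda-\Lambda'$ is a multiple of $L$. The terms deleted in forming that product are covered by (5). Hence $|\Lambda-\Lambda'|_s=o(1/s)$. Now apply (7) to the identity

$$Q_n-Q_n'=\sum_{i=1}^n\Big(e_iQ'_{n-i}-Q_{i-1}e'_{n-i+1}+(\Lambda-\Lambda')Q_{i-1}Q'_{n-i}\Big).$$

(b) Here $\Lambda=1+b/2$. In $\mathcal M$,

$$Q_{i+l}-\kappa Q_i=\sum_{j=1}^l\Lambda^{l-j}e_{i+j}+(\Lambda^l-\kappa)Q_i .$$

The element $\Lambda^l-\kappa$ equals $\frac l2(b-b_\kappa)$ plus finitely many $L_{3/2}$-kernels of degree at least 3. By (4) and (5),
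$$|\Lambda^l-\kappa|_s\le l\|b-b_\kappa\|_2/s+o(1/s).$$
Telescope over $i=0,l,2l,\dots$, using (7) with $\theta/2$ for the terms containing $e_{i+j}$. Fewer than $l$ steps remain. They cost $o(1)$, since $|Q_i-Q_{i-1}|_{i+s}\le|e_i|_{i+s}+|b|_s$. □

## 2. Asymptotics of unordered samples in total variation.

### *2.1. Removing the added points.*

From now on all factors $P$ are written explicitly. Throughout this subsection $X$ is regular.

Let $\mathcal P$ be the set of absolutely continuous symmetric probability laws of any number of points. For $\mu,\nu\in\mathcal P$ put

$$D_\nu(\mu):=\inf_{\rho\in\mathcal P}\|\mu-\nu\rho\|,$$

where $\rho$ has the appropriate number of points. Put $D_\nu(\mu):=2$ if $\mu$ has fewer points than $\nu$. The function $D_\nu$ is convex and 1-Lipschitz, and

$$D_\nu(\mu\mu')\le D_\nu(\mu),\qquad D_{\nu\nu'}(\mu\mu')\le D_\nu(\mu)+D_{\nu'}(\mu').$$

**Proposition 1.** *Let $0<\eta<1$. Suppose that for all $\theta,\varepsilon>0$ there are $n$-point laws $\Gamma_n=P^{\lfloor\eta n\rfloor}\rho_n$, with $\rho_n\in\mathcal P$, such that*

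$$\limsup_n\|(Q_n-\Gamma_n)P^{\lceil\theta n\rceil}\|<\varepsilon. \tag{14}$$

*Then there is $\theta_0\in(0,\eta)$, depending only on $\eta$, such that, with $m=\lfloor n/2\rfloor$,*

$$D_{P^{\lceil\theta_0n\rceil}}(Q_n)\to0,\qquad\|Q_n-Q_mQ_{n-m}\|\to0. \tag{15}$$

The proof needs three lemmas. Put

$$Q_n^*:=\mathbf E(\delta_{[1,n]}\mid\mathcal O_n),\qquad\Delta_n(\nu):=\mathbf ED_\nu(Q_n^*).$$

Consider integer intervals $I_1,\dots,I_r$ whose $w$-neighborhoods are disjoint. Let $\mu_j$ be the conditional expectation of $\delta_{I_j}$ given the $w$ observations on each side of $I_j$. Let $\mathcal G$ be generated by the observations outside $I:=\bigcup I_j$.

**Lemma 4.** *There are numbers $\varepsilon_w\to0$, not depending on the intervals, such that*

$$\mathbf E\|\mathbf E(\delta_I\mid\mathcal G)-\mu_1\cdots\mu_r\|\le r\varepsilon_w. \tag{16}$$

*Moreover, $\Delta_n(\nu)$ is nonincreasing in $n$. If $I\subset[1,n]$, then*

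$$\Delta_n(\nu)\le r\varepsilon_w+\mathbf ED_\nu(\mu_1\cdots\mu_r),\qquad\mathbf ED_\nu(\mu_j)\le\Delta_{|I_j|}(\nu). \tag{17}$$

*Proof.* Write the whole sequence as $(U,A,Z,A',U')$. Here $Z$ is its part in $I_j$, and $A,A'$ are the adjacent blocks of length $w$. Apply martingale convergence in $L_1$ to the density in (R1). It shows that the conditional law of $U$ given all later observations is, in mean, within some $\varepsilon_w'\to0$ of its conditional law given $A$. By stationarity, $\varepsilon'_w$ does not depend on $I_j$. The same holds for $U'$ and $A'$.

Thus the law $\mathbf P$ of the sequence is within $2\varepsilon_w'$ of the following law. First draw $(A,Z,A')$, then draw $U$ given $A$ alone and $U'$ given $A'$ alone. This law is invariant under the Markov kernel $T_j$ that redraws $Z$ given $(A,A')$. Hence $\|\mathbf PT_j-\mathbf P\|\le\varepsilon_w:=4\varepsilon_w'$. It follows that $\|\mathbf PT_1\cdots T_r-\mathbf P\|\le r\varepsilon_w$. These two laws agree on $\mathcal G$, which gives (16).

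Next,
$$Q_n^*=\mathbf E\big(\delta_{[1,n]\setminus I}\,\mathbf E(\delta_I\mid\mathcal G)\mid\mathcal O_n\big).$$
Choose a nearly optimal $\rho$ for $\mathbf E(\delta_I\mid\mathcal G)$, measurably, from a countable dense set. The law $\mathbf E(\delta_{[1,n]\setminus I}\,\rho\mid\mathcal O_n)$ is absolutely continuous by Fubini's theorem. Therefore $\Delta_n(\nu)\le\mathbf ED_\nu(\mathbf E(\delta_I\mid\mathcal G))$. This gives monotonicity and the first inequality in (17). The second is Jensen's inequality. □

**Lemma 5.** *As $m,s\to\infty$, we have $\mathbf E\|(Q_m^*-Q_m)P^s\|\to0$. Also, for fixed $w$, $\|(Q_m-Q_{m-2w}P^{2w})P^s\|\to0$.*

*Proof.* Put $\omega(w,s):=\mathbf E\|(Q_w^*-P^w)P^s\|$. By Lemma 1 and dominated convergence, $\omega(w,s)\to0$ as $s\to\infty$.

Condition the first $w$ observations of $[1,m]$ on all the others. In the presence of the factor $P^s$, they can be replaced by independent points at a mean cost of at most $\omega(w,s)$. The same holds for the last $w$. This proves the second assertion.

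The joint law of the middle block and the observations outside $[1,m]$ is within $8\beta(w)$ of the product law. Hence
$$\mathbf E\|(Q_m^*-Q_{m-2w}P^{2w})P^s\|\le2\omega(w,s)+8\beta(w).$$
Let $m,s\to\infty$ and then $w\to\infty$. □

**Lemma 6.** *For every fixed $s$, $\Delta_n(P^s)\to0$.*

*Proof.* Let $\mathcal E:=\{\nu\in\mathcal P:\ \Delta_n(\nu)\to0\}$. We first prove three properties of this set.

(a) *$\mathcal E$ is closed under limits in total variation, under products, and under passing to a factor in $\mathcal P$.* For products use (17) with two intervals. The other two statements follow from the definition.

(b) *If $\nu\in\mathcal E$, $\nu'\in\mathcal P$ and $\nu'\ll\nu$, then $\nu'\in\mathcal E$.* By (a) we may assume that $\nu\ge c\nu'$ with $c>0$. Then $D_{\nu'}(\nu^j)\le2(1-c)^j$. Hence $\Delta_n(\nu')\le\Delta_n(\nu^j)+2(1-c)^j$ for every $j$.

(c) *For every $m$, $Q_m^*\in\mathcal E$ a.s.* The space $L_1(P^m)$ is separable, so it suffices to treat $\nu$ in the support of the law of $Q_m^*$. Fix $\varepsilon>0$ and consider intervals of length $m$. By (16), there is $c>0$ such that $\mathbf P(\|\mu_j-\nu\|<\varepsilon)\ge c$ for all large $w$. If $r$ such intervals are far enough apart, none of these events occurs with probability at most $(1-c)^r+\varepsilon$. So (17) gives
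$$\lim_n\Delta_n(\nu)\le r\varepsilon_w+3\varepsilon+2(1-c)^r.$$
Let $w\to\infty$, then $r\to\infty$, then $\varepsilon\to0$.

For $\nu,\nu'\in\mathcal E$ with equally many points, write $\nu\sim\nu'$ if $(\nu+\nu')/2\in\mathcal E$. This is an equivalence relation. Transitivity follows from (a), (b) and the inequality
$$(\nu+\nu')(\nu'+\nu'')\ge\nu'(\nu+\nu'').$$
By (a), for $\rho\in\mathcal E$,

$$\nu\sim\nu'\iff\nu\rho\sim\nu'\rho. \tag{18}$$

Two members of $\mathcal E$ that are not mutually singular are equivalent. Indeed, by (b), each is equivalent to their normalized minimum. It follows that every class is closed under countable mixtures.

Distinct classes of one-point laws are mutually singular, so there are at most countably many. Each contains a law dominating all its members. By (b), this law can be taken to be $P_\alpha:=P(\cdot\mid\mathfrak X_\alpha)$, with disjoint sets $\mathfrak X_\alpha$. By (c) with $m=1$, these sets cover $\mathfrak X$ up to a null set.

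For a finitely supported vector $\mathbf n$ of nonnegative integers, put $P_{\mathbf n}:=\prod P_\alpha^{n_\alpha}\in\mathcal E$. By (18), the differences $\mathbf n-\mathbf n'$ with $P_{\mathbf n}\sim P_{\mathbf n'}$ form a subgroup $\mathbb H$ of $\bigoplus_\alpha\mathbb Z$. Again by (18), $\mathbf n-\mathbf n'\in\mathbb H$ implies $P_{\mathbf n}\sim P_{\mathbf n'}$. For $x\in\mathfrak X_\alpha$, let $\chi(x)$ be the $\alpha$-th unit vector modulo $\mathbb H$. Different $\alpha$ give different values of $\chi$.

Suppose that $\nu\in\mathcal E$ gives positive probability to the vector of counts $\mathbf n$. Then $\nu$ is not singular to $P_{\mathbf n}$, so $\nu\sim P_{\mathbf n}$. Hence $\sum_i\chi(x_i)$ is $\nu$-a.s. constant. By (c), $\sum_{i=1}^n\chi(X_i)$ is $\mathcal O_n$-measurable for every $n$. By (R2) there is only one set $\mathfrak X_\alpha$. Thus $P\in\mathcal E$, and $P^s\in\mathcal E$ by (a). □

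*Proof of Proposition 1.* Put $M:=\lceil4/\eta\rceil$ and $\Delta(n,s):=\Delta_n(P^s)$. Fix $0<\varepsilon\le1/450$. Choose $w$ with $\varepsilon_w\le\varepsilon$ and $\beta(w)\le\varepsilon$. By (14) with $\theta=1/M$ and Lemma 5, there is $s_0$ such that

$$\mathbf E\|(Q^*_{Ms}-\Gamma_{Ms})P^s\|\le\varepsilon,\qquad s\ge s_0. \tag{19}$$

The law $\Gamma_{Ms}$ has the factor $P^{4s}$. We use this to turn $s$ independent points into $4s$.

Let $n\ge s\ge s_0$. Take three intervals of lengths $n$, $n$ and $Ms$, separated by gaps of length $3w$. For $j=1,2$ write $\mu_j=P^s\rho_j+\sigma_j$, with $\|\sigma_j\|$ arbitrarily close to $D_{P^s}(\mu_j)$. Then

$$\mu_1\mu_2=P^s(\rho_1\mu_2+\sigma_1\rho_2)+\sigma_1\sigma_2 .$$

Consequently,

$$\begin{aligned}D_{P^{4s}}(\mu_1\mu_2\mu_3)&\le\|\mu_1\mu_2(\mu_3-\Gamma_{Ms})\|\\&\le3\|(\mu_3-\Gamma_{Ms})P^s\|+2D_{P^s}(\mu_1)D_{P^s}(\mu_2).\end{aligned}$$

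The first term has mean at most $3\varepsilon$, by (19) and Jensen's inequality. The second has mean at most $2\Delta(n,s)^2+8\beta(w)$. So (17) gives

$$\Delta(2n+Ms+6w,\ 4s)\le14\varepsilon+2\Delta(n,s)^2. \tag{20}$$

By Lemma 6 choose $n_0$ with $\Delta(n_0,s_0)\le\varepsilon$. Put $s_j:=4^js_0$ and $n_{j+1}:=2n_j+Ms_j+6w$. Induction in (20) gives $\Delta(n_j,s_j)\le15\varepsilon$ for all $j$.

Since $n_j/s_j\to M/2$, we have $n_{j+1}/s_j\to2M$. Put $\theta_0:=1/(3M)$. For large $j$ and $n_j\le n<n_{j+1}$ we have $\lceil\theta_0n\rceil\le s_j$, and hence $\Delta(n,\lceil\theta_0n\rceil)\le15\varepsilon$. The number $\theta_0$ does not depend on $\varepsilon$, so

$$\Delta(n,\lceil\theta_0n\rceil)\to0. \tag{21}$$

Jensen's inequality now gives the first relation in (15).

For the second, take $I_1=[w+1,m-w]$ and $I_2=[m+w+1,n-w]$. Let $J$ consist of the remaining $4w$ indices of $[1,n]$. By (16), $Q_n$ is within $2\varepsilon_w$ of $\mathbf E[\delta_J\mu_1\mu_2]$. For any $s$,

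$$\|(\mu_1-Q_{m-2w})\mu_2\|\le\|(\mu_1-Q_{m-2w})P^s\|+2D_{P^s}(\mu_2).$$

By Lemma 5 and (21), we may therefore replace $\mu_1$ by $Q_{m-2w}$ at a cost $o(1)$. In the same way we then replace $\mu_2$ by $Q_{n-m-2w}$.

Each of these two laws contains, up to $o(1)$, a factor $P^s$ with $s\to\infty$. Also $\mathbf E\delta_J\to Q_w^2Q_{2w}$ by (R1), so Lemma 1 lets us replace $\mathbf E\delta_J$ by $P^{4w}$. The second assertion of Lemma 5 now yields
$$\limsup_n\|Q_n-Q_mQ_{n-m}\|\le2\varepsilon_w.$$
Let $w\to\infty$. □

### *2.2. The Gaussian limit.*

Write $\gamma_C$ for the law of the centered Gaussian process on $L_2^0$ with a bounded, positive, invertible covariance operator $C$. We use two standard facts (see [2]).

- By the Feldman–Hájek theorem, $\gamma_C$ and $\gamma_{C'}$ are equivalent if $C-C'$ is Hilbert–Schmidt, and singular otherwise.
- If $C'-C\to0$ in Hilbert–Schmidt norm, then $\|\gamma_{C'}-\gamma_C\|\to0$.

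*Proof of Theorem 1.* Choose $c\in(0,1]$ such that $I+B\ge cI$ and $I+B'\ge cI$. Fix a rational $\eta\in(0,c/2]$ and an integer $t>3/c$.

S t e p I. *A block law with nearly the same covariance.* Take $a$ from (C1) with $\varepsilon=1/(2t)$. Then $1+t\Pi a\ge0$. It is the density of a two-point law $\nu$ with marginal $P$, and it lies in $L_{3/2}$. The operator $K$ with kernel $\Pi a$ has norm at most $1/(2t)$. The kernel $r:=b-\Pi a$ lies in $L_2$.

Take a finite partition of $\mathfrak X$ into cells of positive measure. Let $\bar r$ be the average of $r$ over products of cells. On the space of centered step functions, let $\bar C$ be the compression of

$$C_t:=(1-1/t)I+B-K .$$

Then $\bar C-\eta I$ is positive definite, since $c-\eta-3/(2t)>0$.

Let $l$ be large, with $l/(2t)$ and $\eta l$ integers, and put $l_1:=l(1-1/t-\eta)$. Choose a bounded centered random vector $\zeta$, indexed by the cells and with coordinate sum zero. We require that $\sum_\alpha g_\alpha\zeta_\alpha$ have variance $\langle(\bar C-\eta I)g,g\rangle$ for every centered step function $g$ with values $g_\alpha$.

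Round the vector with coordinates $l_1P(\text{cell }\alpha)+\sqrt l\,\zeta_\alpha$ to integers, without bias, with bounded error, and keeping its sum equal to $l_1$. For large $l$ the result is nonnegative. In each cell place that many independent points, distributed according to $P$ conditioned on the cell. Call the resulting symmetric law $G$. Its marginal is $P$. Define the block law

$$\kappa:=\nu^{l/(2t)}\,G\,P^{\eta l}.$$

The Hoeffding kernels of $G$ are step functions. So (13) shows that $b_\kappa-\Pi a\to\bar r$ in $L_2$ as $l\to\infty$. Thus $\|b-b_\kappa\|_2$ can be made arbitrarily small by refining the partition and then increasing $l$.

S t e p II. *Approximation by independent blocks.* Put
$$\Gamma_n:=\kappa^{\lfloor n/l\rfloor}P^{n-l\lfloor n/l\rfloor}.$$
This law has the factor $P^{\lfloor\eta n\rfloor}$. By Lemma 3(b) and Step I, Proposition 1 applies. With $m=\lfloor n/2\rfloor$, write

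$$Q_mQ_{n-m}-\Gamma_m\Gamma_{n-m}=(Q_m-\Gamma_m)Q_{n-m}+\Gamma_m(Q_{n-m}-\Gamma_{n-m}). \tag{22}$$

In each term the difference is multiplied by a law that, up to $o(1)$, has the factor $P^{\lceil\theta_0m\rceil}$. So (15) and Lemma 3(b), with $\theta=\theta_0/2$, give

$$\limsup_n\|Q_n-\kappa^NP^{n-Nl}\|\le\frac4{\theta_0}\|b-b_\kappa\|_2, \tag{23}$$

where $N:=\lfloor m/l\rfloor+\lfloor(n-m)/l\rfloor$.

S t e p III. *Passage to the limit.* Apply the central limit theorem to the independent blocks in (23), and let $\|b-b_\kappa\|_2\to0$. The sums $n^{-1/2}\sum_{i\le n}g(X_i)$ then converge in law to $Y(g)$, jointly for finitely many bounded centered $g$. The same holds for $X'$.

The total variation norm is lower semicontinuous under weak convergence. Moreover, these coordinates generate the whole $\sigma$-field modulo $\gamma+\gamma'$. Hence

$$\liminf_n\|Q_n-\lambda Q_n'\|\ge\|\gamma-\lambda\gamma'\|.$$

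If $b-b'\notin L_2$, the right side equals $1+\lambda$. This proves (1) in that case, and also (c).

Now let $b-b'\in L_2$. In Step I we may use the same $a$, the same partition and the same $l$ for both sequences. Discarding common factors gives

$$\|\kappa^NP^{n-Nl}-\lambda\kappa'^NP^{n-Nl}\|\le\|(GP^{\eta l})^N-\lambda(G'P^{\eta l})^N\|. \tag{24}$$

Given the cell counts, the two laws on the right coincide. So the norm may be computed from the counts. These are sums of $N$ independent, identically distributed, bounded lattice vectors, with the same mean in both cases. Because of the factor $P^{\eta l}$, the differences of their possible values generate all integer vectors with sum zero.

By the lattice local limit theorem [1, §22] and Scheffé's lemma, each law of counts is asymptotic in $\ell_1$ to the corresponding discretized Gaussian density. Thus the right side of (24) converges to the same expression for two Gaussian laws. As $l\to\infty$, their normalized covariances tend to $\bar C$ and $\bar C'$. The Gaussian laws with these covariances are images of $\gamma_{C_t}$ and $\gamma_{C_t'}$ under one projection. Using (23) and refining the partition, we obtain

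$$\limsup_n\|Q_n-\lambda Q'_n\|\le\|\gamma_{C_t}-\lambda\gamma_{C_t'}\|=\|\gamma_I-\lambda\gamma_{I+S_t}\|,$$

where $S_t:=C_t^{-1/2}(B'-B)C_t^{-1/2}$.

As $t\to\infty$, $C_t\to I+B$ in operator norm. So $S_t$ converges in Hilbert–Schmidt norm to $(I+B)^{-1/2}(B'-B)(I+B)^{-1/2}$. The right side therefore tends to $\|\gamma-\lambda\gamma'\|$. This proves (1), and (a) follows.

For any sets $E_n$,
$$Q_n(E_n)\le\lambda Q_n'(E_n)+\|(Q_n-\lambda Q_n')^+\|.$$
By (1), the last term tends to $\|(\gamma-\lambda\gamma')^+\|$. This vanishes as $\lambda\to\infty$, because $\gamma\ll\gamma'$. Exchanging the two sequences completes the proof of (b). □

### *2.3. Higher cumulants and sharpness of the exponents.*

*Proof of Theorem 2.* By assumption, $\|Q_n'-\Gamma_n\|\to0$ for some laws $\Gamma_n=P^{\lfloor\eta n\rfloor}\rho_n$. These laws satisfy (14) for $X'$. By Lemma 3(a) they satisfy it for $X$ as well. So (15) holds for both sequences. Now use (22) with $Q'$ in place of $\Gamma$. Both terms tend to zero by (15) and Lemma 3(a). □

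*Proof of Theorem 3.* Let $P$ be the uniform law on $\mathbb R/\mathbb Z$. Consider the probability density

$$h(x):=d^{-2}x^{1/d-1}\log(1/x),\qquad0<x<1.$$

It belongs to $L_p$ for every $p<d/(d-1)$. Take three independent i.i.d. sequences: $U_i$ uniform, $V_i$ with density $h$, and $\omega_i$ Bernoulli with mean $1/2$.

Call $i$ *marked* if $\omega_i=1$ and $\omega_{i-1}=\dots=\omega_{i-d+1}=0$. In that case call $\{i-d+1,\dots,i\}$ a *group*. Distinct groups are disjoint. Put

$$X_i:=\begin{cases}V_i-U_{i-1}-\dots-U_{i-d+1}\pmod1,& i\text{ marked},\\ U_i,&\text{otherwise.}\end{cases}$$

This sequence is stationary and $(d-1)$-dependent. Given $\omega$, the groups and the remaining observations are independent. Each group has density $h(x_1+\dots+x_d)$, and each remaining observation is uniform. Hence any $d-1$ observations are independent and uniform.

By the ergodic theorem, a positive proportion of the indices lie outside all groups. The corresponding observations form an independent part. On the event that the index 1 lies in no group, $X_1$ is uniform and independent of all other observations. This gives (R2).

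At most one group meets both the past and the future, and that group has a density. So, given $\omega$, the joint law of past and future is absolutely continuous with respect to the product of their conditional laws. These two laws depend only on $(\omega_i)_{i\le0}$ and $(\omega_i)_{i\ge1}$, respectively. Averaging over $\omega$ gives (R1).

Given $\omega$ and $\mathcal F_0$, the density of $(X_j)_{j\in J}$ is a product of at most $|J|$ translates of $h$, evaluated at sums of disjoint sets of variables. Thus $\mathbf E\|p_J^0\|_p\le\|h\|_p^{|J|}$. Also $\tau_{k,p}(u)=0$ for $u\ge d$. So $M(k,p)$ holds for all $k$ and all $p<d/(d-1)$.

Finally, let $T_n$ be the number of $d$-subsets of the sample whose sum modulo 1 lies in $[0,n^{-d}]$. This is a symmetric statistic. Under $P^n$ its mean is at most 1. Under $Q_n$ it is at least the number of marked $i\in[d,n]$ with $V_i\le n^{-d}$. Given $\omega$, that number is binomial, and its mean is a.s. of order
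$$n\int_0^{n^{-d}}h(x)\,dx\asymp\log n.$$
So $T_n\to\infty$ in probability under $Q_n$, while $T_n$ is bounded in probability under $P^n$. Hence $\|Q_n-P^n\|\to2$. □
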